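# Taxonomies Characterize Constant Overhead Pointer Indexing for Two-Sided Retrieval with Graded Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which prior knowledge about similarity can be indexed at constant overhead. Images are probability vectors over $K$ labels, compared by a bilinear similarity $x^TSy$. We consider priors $S$ with a bounded number of similarity grades, and pointer based indexes that return the $k$ most similar or the $k$ least similar items up to a small additive error. In this setting, linear space and $O(k)$ work per query are possible if and only if $S$ is read off from lowest common ancestors in a taxonomy where each label has boundedly many ancestors. The taxonomy may have multiple inheritance. The result is unconditional and uniform in $K$ and the database size, though its constants are very large. It rests on a structure theorem for bounded integer matrices: either mixtures of rows and columns display a four-cycle-free graph of large average degree, or the matrix factors through integer vectors of bounded $\ell_1$ norm. This theorem also characterizes constant cost communication with an Equality oracle.

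## 1. Introduction

We study similar image retrieval when similarity comes from prior knowledge. In the framework of Deng, Berg and Fei-Fei [6], classifiers turn an image into a probability vector over labels, and a prior matrix $S$ scores each pair of labels. Two images are compared by $x^TSy$. Those authors show that this similarity can be hashed when $S$ is non-negative, symmetric and diagonally dominant, or when it is derived from a tree.

Is hierarchy one convenient structure among many, or is it the reason that fast retrieval is possible? A designer might prefer a prior mined from text, an ordering of attributes, or an algebraic rule. Sufficient conditions cannot say whether these could be indexed equally well.

We answer the question for the strongest form of efficiency. An index has *constant overhead* if its size is linear in the database and it reports $k$ results after $O(k)$ steps. We allow a small additive error, and the index may be any pointer structure tailored to the data. Our main result is that **a prior with boundedly many grades has such an index, for both ends of the ranking, exactly when it comes from a taxonomy with boundedly many ancestors per label.**

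One direction is an explicit inverted file. The converse is the main contribution, since it must recover a taxonomy from the mere existence of an index. Requests for the least similar items cannot be dropped in general. They can be dropped under a simple condition that the tree priors of [6] satisfy.

The converse follows from **a structure theorem which shows that four-cycle-free graphs are the only obstruction.** Such graphs are a classical source of lower bounds in range searching and communication complexity. We show that, for bounded integer matrices at constant cost, this method is complete.

## 2. Related Work

The closest work concerns hashing, range reporting, blocky matrices and stability theory.

Similarity estimation by hashing was studied by Charikar [3], extended to bilinear similarity in [6], and developed for inner products in [22, 20]. These works analyze particular families of hash functions. Multiplicative approximation of the maximum inner product is hard under the Strong Exponential Time Hypothesis, even for Boolean vectors [1], which motivates our use of additive error.

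Our model of an index follows Chazelle's pointer machine bounds [4], and is related to the indexability model of [14]. Lemma A.3 adapts his counting argument, and Lemma A.5 uses his style of point and rectangle configuration. That literature bounds specific problems. We know of no earlier structural characterization of the similarities that have constant overhead indexes.

A matrix is *blocky* if it has the form $[f(a)=f'(b)]$. The *blocky rank* of a matrix is the least number of blocky matrices of which it is a signed sum. For Boolean matrices, bounded blocky rank is equivalent to constant cost deterministic communication with an Equality oracle [11]; see also [12]. Hambardzumyan, Hatami and Hatami [11] conjectured that a bounded factorization norm $\gamma_2$ implies bounded blocky rank. Tomon [23] proved this for matrices with no large all-ones submatrix, and Goh and Hatami [10] applied the Littlestone dimension to the problem. Beke *et al*. [2] proved the conjecture. Our theorem assumes no norm bound. It implies the qualitative statement of [2], with much worse constants.

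Our guiding idea comes from model theory, where a stable theory with no type-definable pseudoplane is built from weakly normal relations [21]. Evans [8] showed the role of orienting a sparse pseudoplane. Chernikov and Starchenko [5] prove linear Zarankiewicz bounds for Boolean combinations of weakly normal relations. Our theorem is a finite converse to bounds of that kind. Its proof borrows Cantor–Bendixson rank, the good sets of Malliaris and Shelah [17], and sunflower kernels in the spirit of Füredi [9].

## 3. Taxonomies and the Cost of Retrieval

A *prior* is a symmetric matrix $S\in[0,1]^{K\times K}$. It is *$g$-graded* if its entries lie in $\{0,1/g,\dots,1\}$. For example, the ILSVRC prior in [6] is 19-graded.

### 3.1. Priors induced by a taxonomy

A *taxonomy* $\mathcal T$ is a family of sets of labels, called *concepts*, that contains the full set and is closed under non-empty intersection. The *ancestors* of a label are the concepts containing it. Any two labels $a,b$ have a lowest common ancestor $\pi(a,b)$, the smallest concept containing both. The taxonomy *induces* $S$ if

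$$S_{ab}=\xi(\pi(a,b))\qquad\text{for some }\xi:\mathcal T\to[0,1].$$

This is the formula of [6] with two freedoms added. A concept may have several parents, as "horse" lies under both "equine" and "mount". Also $\xi$ need not be monotone, so a concept may record an exception.

Let $\mathrm{anc}(S)$ be the least $R$ such that $S$ is induced by a taxonomy with at most $R$ ancestors per label. Taking all singletons and pairs as concepts shows that $\mathrm{anc}(S)\le K+1$.

### 3.2. Pointer indexes

A database consists of $n$ probability vectors, called items. An *index of cost $C$*, for an integer $C\ge1$, is a directed graph with at most $Cn$ nodes and out-degree at most $C$. Each node holds at most one item.

A query specifies a probability vector $y$, a number $k\le n$ and a sign $\sigma$. It chooses at most $C$ entry nodes, follows edges, and visits at most $Ck$ nodes in total. It then returns $k$ distinct items that it has seen. All other computation is free. Hash tables, inverted files, search trees and proximity graphs can all be described in this way.

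The index has *accuracy $\epsilon$* if the average of $\sigma x^TSy$ over the returned items is within $\epsilon$ of the best possible average. For a randomized index we require this only in expectation. Queries with $\sigma=1$ are *top* queries, and those with $\sigma=-1$ are *bottom* queries. Let $C_\epsilon(S)$ be the least $C$ such that every database has an index of cost $C$ and accuracy $\epsilon$ for both kinds.

## 4. Indexing at constant cost

**Theorem 1.**

*(a) For every prior $S$ and $\epsilon\in(0,1)$, the cost $C_\epsilon(S)$ is bounded by a function of $\mathrm{anc}(S)$ and $\epsilon$. Given the taxonomy, the bound is attained by an inverted file with $O(n+K)$ words and query time $O(|\mathrm{supp}\,y|+k)$, with unit cost arithmetic. The hidden constants depend only on $\mathrm{anc}(S)$ and $\epsilon$.*

*(b) For every $g$-graded prior $S$, the number $\mathrm{anc}(S)$ is bounded by a function of $g$ and $C_{1/(32g)}(S)$.*

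Thus, for $g$-graded priors, constant cost at the single accuracy $1/(32g)$ implies constant cost at every accuracy. Randomization and free computation add no further priors.

Part (a) also covers the tree priors of [6] with values in $[0,1]$, at any depth. Round $\xi$ down to a multiple of $\epsilon/4$, and keep only the root and the nodes where the rounded value increases. This leaves at most $4/\epsilon+1$ ancestors per label, and we index the rounded prior at accuracy $\epsilon/2$.

For part (b) we isolate the obstruction. A matrix $A$, possibly rectangular, *displays* a bipartite graph $(P,Q,E)$ if there are probability vectors $y_p$ and $x_q$, a sign $\sigma$ and a threshold $\tau$ with

$$\sigma x_q^TAy_p\ge\tau+\tfrac1{16}\ \text{ if }pq\in E,\qquad \sigma x_q^TAy_p\le\tau\ \text{ if }pq\notin E.$$

Let $\Delta(A)$ be the supremum of $|E|/(|P|+|Q|)$ over the displayed graphs that are $C_4$-free, meaning that they have no four-cycle.

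**Theorem 2.** *Let $A$ have entries in $\{0,\dots,g\}$, and let $\Delta(A)\le\Delta$. Then there are integer vectors $u_a,w_b$ with $A_{ab}=\langle u_a,w_b\rangle$, whose $\ell_1$ norms are bounded by a function of $g$ and $\Delta$.*

An index bounds $\Delta(gS)$ (Lemma A.3), and the vectors of Theorem 2 yield a taxonomy (Lemma A.12).

To prove Theorem 2 we adjoin *limit rows*, which play the part of a typical member of an unknown concept. Each limit row is close to a mixture of actual rows, so it is a legitimate database item. This is where probabilistic labels matter. The enlarged set of rows splits into boundedly many levels, and we build the factorization one level at a time, from the most generic to the most specific. At each level the remaining conflicts form a sparse graph, and an orientation of that graph decides which endpoint stores each conflict. Full proofs are in the appendix.

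## 5. Consequences

### 5.1. Top queries alone

A *reversal of length $\ell$* consists of labels $a_1,\dots,a_\ell,b_1,\dots,b_\ell$ with $S_{a_ib_i}<S_{a_ib_j}$ for all $i\ne j$. A monotone tree prior has no reversal of length three. Indeed, $a_1$ would force $b_2$ and $b_3$ to be the strictly most similar pair of the three $b$'s, while $a_2$ would force the same for $b_1$ and $b_3$.

**Corollary 3.** *Let $S$ be $g$-graded with no reversal of length $\ell$. Suppose every database has an index of cost $C$ and accuracy $1/(32g)$ for top queries. Then $\mathrm{anc}(S)$ is bounded by a function of $g$, $\ell$ and $C$.*

Some condition of this kind is needed.

**Proposition 4.** *Let $H$ be the adjacency matrix of the incidence graph of a finite projective plane, and put $S_{ab}=1-H_{ab}$. Top queries have indexes of accuracy $\epsilon$ whose cost depends only on $\epsilon$. However, $\mathrm{anc}(S)$ tends to infinity with the order of the plane.*

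### 5.2. Hashable priors

**Corollary 5.** *If a $g$-graded prior $S$ is positive semidefinite, then $\mathrm{anc}(S)$ is bounded by a function of $g$. This applies to every $g$-graded prior that is hashable in the sense of [6].*

So every hashable graded prior is induced by a taxonomy and has an index of constant overhead. This corollary can also be derived from [2] and Lemma A.12.

### 5.3. Communication with Equality

An *$r$-combination* of $A$ is a bipartite graph in which adjacency of $q$ and $p$ is a fixed function of the $r$ entries $A_{\alpha_i(q),\beta_i(p)}$. Here the $\alpha_i$ and $\beta_i$ are arbitrary maps to rows and columns.

**Corollary 6.** *For a family of Boolean matrices, the following are equivalent.*

1. *The blocky rank is bounded.*
2. *For each $r$, the $C_4$-free $r$-combinations have bounded average degree.*
3. *The parameter $\Delta$ is bounded.*

Hence every problem with no constant cost Equality protocol has a $C_4$-free witness to that fact. A bound on $\gamma_2$ implies condition 2 (Lemma A.13), which recovers the qualitative theorem of [2].

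## 6. Conclusion

For graded priors and pointer indexes that serve both ends of the ranking, a taxonomy is both sufficient and necessary for constant overhead. Three questions remain open: a converse for arbitrary real priors, a full classification for top queries alone, and the case of polylogarithmic overhead. Our lower bounds do not apply to the cell probe model, and we have made no attempt to obtain practical constants.

## A. Proofs

### A.1. The inverted file

**Lemma A.1.** *Fix a family of score functions on items. Suppose every non-empty set $Z$ of items has a non-empty subset of size at most $r$ that contains a maximizer over $Z$ of each function. Then the items can be listed so that, for each function and each $k\le n$, the first $rk$ entries include a set of $k$ best items.*

*Proof.* Remove such a subset repeatedly, and list the resulting layers in order. If an item lies beyond the first $k$ layers, each of those layers has an item that scores at least as well. □

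**Lemma A.2.** *Theorem 1(a) holds. With $R=\mathrm{anc}(S)$ and $m=\lceil2^{R+1}R^2/\epsilon\rceil$, the cost is at most $(2m+2)^{m^2}$.*

*Proof.* Define weights by $\sum_{V'\supseteq V}\omega_{V'}=\xi(V)$. A concept lies in at most $R$ concepts, so induction gives $|\omega_V|\le2^{R-1}$. Writing $x(V)=\sum_{a\in V}x_a$, we have

$$x^TSy=\sum_V\omega_V\,x(V)\,y(V),\qquad\sum_Vx(V)\le R.$$

Round each $x(V)$ and $y(V)$ down to a multiple of $\delta=R/m$. The score changes by at most $2^{R-1}\cdot2\delta R\le\epsilon/2$. It therefore suffices to find $k$ best items for the rounded score.

Give $x$ the token set $\mathrm{tok}(x)=\{(V,i):1\le i\le x(V)/\delta\}$, with $i$ an integer. This set has size at most $m$. For each set $I$ of tokens, keep a list of the items with $I\subseteq\mathrm{tok}(x)$. The lists have at most $2^mn$ entries in total.

We order each list by Lemma A.1, using the scores $[\mathrm{tok}(x)\cap Y=\emptyset]$ with $|Y|\le m^2$. For $|Y|\le j$, a subset of size $(m+1)^j$ suffices, by the following argument of Monien [19]. Take any item $x$. If $j>0$, then for each $e\in\mathrm{tok}(x)$ add a subset for parameter $j-1$, chosen among the items that avoid $e$. If $x$ meets $Y$ in $e$, that subset contains an item avoiding $Y$ whenever one exists.

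Given $y$, let $Y$ consist of all tokens $(V,i)$ with $y(V)\ge\delta$ and $i\le1/\delta$. Then $|Y|\le m^2$, and the rounded score of $x$ depends only on $\mathrm{tok}(x)\cap Y$. For each $I\subseteq Y$, read the first $k(m+1)^{m^2}$ entries of list $I$. These include $k$ items with $\mathrm{tok}(x)\cap Y=I$, or all such items if there are fewer. The candidates thus contain $k$ best items for either sign. A static dictionary locates the lists, and linear time selection finishes the query. □

### A.2. Obstructions

**Lemma A.3.** *Let $S$ be $g$-graded. Suppose every database has an index of cost $C$ and accuracy $1/(32g)$ for queries of sign $\sigma$. Then every $C_4$-free graph displayed by $gS$ with sign $\sigma$ satisfies*

$$|E|\le4C(C+1)^{16C}(|P|+|Q|).$$

*Proof.* Index the items $x_q$. For each non-isolated $p$, ask for $k=\deg p$ results with query $y_p$. The best answer is the neighborhood of $p$. Each non-neighbor returned lowers the average by at least $1/(16gk)$, so at least $k/2$ neighbors are returned in expectation. Fix the randomness so that at least $|E|/2$ edges are found in total.

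One query explores a forest with at most $C$ roots and $Ck$ nodes. Cut the depth-first walks of its trees into segments of at most $8C$ visits. There are at most $k/4+C$ segments. Those holding just one neighbor of $p$ account for at most $k/4+C$ found edges.

Every other found edge $pq$ has $q$ in a segment with a second neighbor $q'$ of $p$. The ordered pair $(q,q')$ determines $p$, because the graph is $C_4$-free. Both items are reachable within $8C$ steps from the highest node of the segment. There are at most $C|Q|(C+1)^{16C}$ such pairs. Hence

$$|E|/2\le|E|/4+C|P|+C(C+1)^{16C}|Q|.\qquad\square$$

In what follows, $A$ has entries in $\{0,\dots,g\}$.

**Definition A.4.** A *ladder of length $\ell$* consists of rows $a_1,\dots,a_\ell$, columns $b_1,\dots,b_\ell$ and values $\alpha\ne\beta$ such that $A_{a_ib_j}$ equals $\alpha$ for $i\le j$ and $\beta$ for $i>j$.

The *(Littlestone) dimension* of a non-empty set $Z$ of vectors is the largest depth of a complete binary tree of the following kind. Each internal node carries a coordinate, and its two outgoing edges carry distinct values. Every root-to-leaf path is consistent with some member of $Z$.

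If $Z$ is split by the value at one coordinate, at most one part keeps the dimension of $Z$.

**Lemma A.5.** *Let $B\ge2$. If $A$ has a ladder of length $4B^B+1$, then it displays with sign $+1$ a $B$-regular $C_4$-free graph. This graph is also a 4-combination of $A$.*

*Proof.* Put $N=B^B$. By reversing and shifting indices if necessary, we obtain a ladder with $\alpha>\beta$, indexed by $0,\dots,4N-1$. For $u,w\in\{0,\dots,N-1\}^4$, let $x_u$ be uniform on the rows $a_{iN+u_i}$ and $y_w$ uniform on the columns $b_{iN+w_i}$, where $0\le i\le3$. Then

$$16\,x_u^TAy_w=6\alpha+10\beta+(\alpha-\beta)\,\#\{i:u_i\le w_i\}.$$

So $A$ displays the coordinatewise order $u\le w$, which is also a function of four entries. This order expresses incidence between points and axis-parallel rectangles in the $N\times N$ grid, with one coordinate for each side of the rectangle.

For each string of $B$ digits in base $B$, take the point whose coordinates are the values of the string and of its reverse. Fixing all digits except one fixes a prefix of each coordinate, and so defines a rectangle. Each such rectangle contains $B$ of the points, and each point lies in $B$ rectangles. Two points share at most one rectangle. □

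**Lemma A.6.** *Suppose $A$ has no ladder of length $\ell$.*

*(i) The set of rows has dimension at most some $d=d(g,\ell)$.*

*(ii) The rows have at most $(gm+1)^d$ restrictions to any $m$ columns.*

*(iii) For each $\eta>0$ there is $m=m(g,\ell,\eta)$ with the following property. Every $x$ and every $y$ can be replaced, separately, by averages $\tilde x,\tilde y$ of $m$ unit vectors so that $|x^TAy-\tilde x^TA\tilde y|\le\eta$ for all $x,y$.*

*Proof.* Part (i) is known [15, 16], and we recall the argument. Take a tree of depth $D$ and any row $a_1$. Color each internal node by the entry of $a_1$ in its column. By the pigeonhole principle for trees, some color $\alpha_1$ contains an embedded complete subtree of depth $\lfloor D/(g+1)\rfloor$. Its root $b_1$ has an edge with a value $\beta_1\ne\alpha_1$. Repeat below that edge, among the rows with entry $\beta_1$ at $b_1$.

For large $D$ this gives a long sequence with $A_{a_ib_j}=\alpha_i$ for $i\le j$ and $A_{a_ib_j}=\beta_j$ for $i>j$. A subsequence with constant $(\alpha_i,\beta_i)$ is a ladder.

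For (ii), split on one column. The maximal count satisfies $F(m,d)\le F(m-1,d)+gF(m-1,d-1)$, and $F(0,d)=F(m,0)=1$. The bound follows by induction.

By (ii), the sets $\{b:A_{ab}\ge j\}$ have VC dimension bounded in terms of $g$ and $d$. The uniform convergence theorem [24] then gives $\tilde y$ with $\|A(y-\tilde y)\|_\infty\le\eta/2$. The matrix $A^T$ has ladders of the same lengths as $A$, so the same argument gives $\tilde x$. □

### A.3. Limit rows

In Sections A.3 and A.4 we assume $\Delta(A)\le\Delta$. The word *bounded* means bounded by a function of $g$ and $\Delta$. By Lemmas A.5 and A.6, the rows have dimension at most a bounded $d$.

We use the $\epsilon$-net theorem [13]. For a set system of VC dimension $v$ and any probability measure, some set whose size depends only on $v$ and $\epsilon$ meets every member of measure greater than $\epsilon$.

For any vector $q$, the disagreement sets $\{b:A_{ab}\ne q_b\}$ have VC dimension bounded independently of $q$, by Lemma A.6(ii). Fix a bounded $M\ge d+1$ such that these systems always have $1/(8g)$-nets of size at most $M$.

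**Definition A.7.** Let $X$ be the set of vectors with entries in $\{0,\dots,g\}$ that agree with some row of $A$ on each set of at most $M$ columns.

A point is *isolated* in a subset of $X$ if some set of at most $d$ coordinates distinguishes it from all other members of that subset. Put $X_0=X$, and let $X_{s+1}$ consist of the points of $X_s$ that are not isolated in $X_s$.

**Lemma A.8.**

*(i) Each $q\in X$ has a probability vector $x_q$ with $\|A^Tx_q-q\|_\infty\le1/8$.*

*(ii) $X$ has dimension at most $d$, and $X_{d+1}=\emptyset$.*

*Proof.* (i) Take any distribution on columns and a net for it. Some row agrees with $q$ on the net, so its disagreement set has measure at most $1/(8g)$. By the minimax theorem, there is a distribution $x_q$ on rows that disagrees with $q$ at each column with probability at most $1/(8g)$.

(ii) A path in a tree of depth $d+1$ involves at most $M$ coordinates. Such a tree for $X$ would therefore be a tree for the rows, which is impossible.

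We next prove the following for $s\le d+1$. If $q\in X_s$ and $J$ is a set of at most $d+1-s$ coordinates, then the points of $X$ agreeing with $q$ on $J$ have dimension at least $s$.

This is trivial for $s=0$. For $s\ge1$, some $q'\in X_{s-1}$ agrees with $q$ on $J$ and differs from it at a coordinate $b$. Apply the statement for $s-1$ to both points and $J\cup\{b\}$, and join the two trees at a root labeled $b$. The case $s=d+1$ shows that $X_{d+1}$ is empty. □

The next lemma is our finite substitute for compactness.

**Lemma A.9.** *Let $f$ be a function on $X$ that depends on at most $L$ coordinates and vanishes on $X_{s+1}$. Then $f$ is non-zero at fewer than $4(2Mg)^d(g+1)^L$ points of $X_s$.*

*Proof.* Otherwise there is a set $Z\subseteq X_s$ of at least $4(2Mg)^d$ points that agree on those coordinates and have $f\ne0$.

Call a set *good* if, at every coordinate, one value is taken by at least a $1-1/(2M)$ fraction of its members. If a set is not good, then some coordinate has two values each taken by at least a $1/(2Mg)$ fraction. One of these two parts has smaller dimension, and we pass to it. After at most $d$ steps we reach a good set $Z'\subseteq Z$ with $|Z'|\ge4$.

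Let $z$ be the coordinatewise majority of $Z'$. On any $M$ or fewer coordinates, $z$ agrees with at least half of $Z'$, and hence with two distinct points of $X_s$. This shows first that $z\in X$. It then shows, successively for $i=0,\dots,s$, that $z$ is not isolated in $X_i$. So $z\in X_{s+1}$. But $z$ agrees with $Z$ on the coordinates that determine $f$, so $f(z)\ne0$. This is a contradiction. □

### A.4. The structure theorem

We use McCarty's theorem [18]. For every $t$, a bipartite graph of sufficiently large average degree contains either $K_{t,t}$ or an induced $C_4$-free subgraph of average degree at least $t$. Induced subgraphs of displayed graphs are displayed. Therefore:

> $(*)$ For bounded $t$, every displayed $K_{t,t}$-free graph has a bounded ratio of edges to vertices.

**Definition A.10.** An *$L$-dictionary for $X_s$* is a finite family $(\phi_v)$ of integer-valued functions on $X$, together with a set $c(b)$ of at most $L$ indices for each column $b$, such that:

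- each $\phi_v$ depends on at most $L$ coordinates and satisfies $|\phi_v|\le L$;
- at each point of $X_s$, at most $L$ of the functions are non-zero;
- $q_b=\sum_{v\in c(b)}\phi_v(q)$ for all $q\in X_s$ and all $b$.

**Lemma A.11.** *If $X_{s+1}$ has an $L$-dictionary with $L\ge1$ bounded, then $X_s$ has an $L'$-dictionary with $L'$ bounded.*

*Proof.* Put $Q=X_s\setminus X_{s+1}$, $m=8L^2$ and $N=mL$.

**Step 1: cores.** Call a set $c$ of indices a *core* if it has the following property. For every set $Y$ of at most $N$ indices disjoint from $c$, some column $b$ has $c\subseteq c(b)$ and $c(b)\cap Y=\emptyset$.

Cores have size at most $L$, and each $c(b)$ is a core. If $N+1$ cores form a sunflower, meaning that their pairwise intersections coincide, then the common part is a core. Indeed, a set $Y$ disjoint from the common part misses one of the $N+1$ cores, and that core supplies $b$.

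For a core $c$, put $F_c=\sum_{v\in c}\phi_v$. Greedily choose columns $b_1,\dots,b_m$, with repetition allowed, such that $c\subseteq c(b_j)$ and the sets $c(b_j)\setminus c$ are pairwise disjoint. Let $y_c$ be the average of their unit vectors. For $q\in X_{s+1}$,

$$|\langle q,y_c\rangle-F_c(q)|=\frac1m\Big|\sum_j\sum_{v\in c(b_j)\setminus c}\phi_v(q)\Big|\le\frac{L^2}m=\frac18.$$

Whether the left side exceeds $1/8$ depends on boundedly many coordinates of $q$. By Lemma A.9, it does so at boundedly many points of $Q$, which we call *exceptional for $c$*. At every other $q\in Q$, Lemma A.8(i) gives

$$|x_q^TAy_c-F_c(q)|\le\tfrac14.\tag{1}$$

**Step 2: a change of basis.** Define integers $\mu(v,c)$ recursively by

$$\sum_{c'\subseteq c}\mu(v,c')=[v\in c].$$

Here and below, $c$ and $c'$ range over cores. These integers are bounded, and they vanish unless $v\in c$. Put $\psi_c=\sum_v\mu(v,c)\phi_v$. Each $\psi_c$ is bounded and depends on boundedly many coordinates, and

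$$F_c=\sum_{c'\subseteq c}\psi_{c'}.\tag{2}$$

We claim that for each $v$, only boundedly many cores have $\mu(v,c)\ne0$. We induct on the size $j\le L$ of the core, the case $j=0$ being trivial. Let $J$ be the union of $\{v\}$ and the cores of size less than $j$ with $\mu(v,\cdot)\ne0$. By induction $|J|$ is bounded. The quantity

$$h(c)=[v\in c]-\sum_{c'\subseteq c,\ |c'|<j}\mu(v,c')$$

depends only on $c\cap J$. It vanishes on cores of size less than $j$, and equals $\mu(v,c)$ on cores of size $j$.

Suppose $h$ is non-zero on more than $2^{|J|}j!N^j$ cores of size $j$. Then more than $j!N^j$ of them have the same intersection with $J$. By the sunflower lemma [7], $N+1$ of these form a sunflower. Its common part is a smaller core with the same intersection with $J$, so $h$ is non-zero there. This contradiction proves the claim.

It follows that at each point of $X_{s+1}$, at most a bounded number $D$ of the $\psi_c$ are non-zero.

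**Step 3: the conflict graph.** Let $G$ join a core $c$ to a point $q\in Q$ when $\psi_c(q)\ne0$. A product of $\psi_c$ over $D+1$ distinct cores vanishes on $X_{s+1}$ and depends on boundedly many coordinates. By Lemma A.9, those cores have boundedly many common neighbors. So $G$ is $K_{t,t}$-free for a bounded $t$.

**Step 4: orientation.** We orient $G$ with bounded out-degree. Let $G_j$ be the part of $G$ on the cores of size $j$, and suppose the $G_i$ with $i<j$ are already oriented. For $|c|=j$ and $q\in Q$, define three sets of bounded size:

- $\mathrm{Sub}(c)$ is the set of cores properly contained in $c$.
- $\mathrm{Out}(q)$ is the set of cores $c'$ with $|c'|<j$ and $q\to c'$.
- $\mathrm{Ex}(c)$ consists of the points exceptional for $c$, and the points $q$ with $c'\to q$ for some $c'\in\mathrm{Sub}(c)$.

If $q\notin\mathrm{Ex}(c)$, then (1) and (2) give

$$|x_q^TAy_c-\psi_c(q)-\beta|\le\tfrac14,\tag{3}$$

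where $\beta=\sum_{c'\in I}\psi_{c'}(q)$ and $I=\mathrm{Sub}(c)\cap\mathrm{Out}(q)$.

It suffices to show that every subgraph of $G_j$ has a bounded ratio of edges to vertices. Repeatedly removing a vertex of minimum degree, and directing its remaining edges outward, then gives the orientation.

Fix a subgraph. Discard the edges with $q\in\mathrm{Ex}(c)$, of which there are boundedly many per core. Classify the remaining edges by the triple $(I,\beta,\sigma)$, where $\sigma$ is the sign of $\psi_c(q)$. Each vertex meets boundedly many classes. So it is enough to bound the edges of one class by a bounded multiple of the number of vertices it meets.

Fix a class, and consider only the vertices it meets. Its cores satisfy $I\subseteq\mathrm{Sub}(c)$. Its points satisfy $I\subseteq\mathrm{Out}(q)$ and $\sum_{c'\in I}\psi_{c'}(q)=\beta$. Mark every core and every point of $Q$ independently with probability $1/2$.

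- Keep $c$ if all members of $(\mathrm{Sub}(c)\setminus I)\cup\mathrm{Ex}(c)$ are marked.
- Keep $q$ if no member of $(\mathrm{Out}(q)\setminus I)\cup\{q\}$ is marked.

For an edge of the class, these two bounded sets are disjoint. So both its endpoints are kept with probability at least some $\rho>0$, where $1/\rho$ is bounded.

Every kept pair $(c,q)$, whether or not it is an edge, satisfies $q\notin\mathrm{Ex}(c)$ and $\mathrm{Sub}(c)\cap\mathrm{Out}(q)=I$. Thus (3) holds for all kept pairs with the same $\beta$. Since $\psi_c(q)$ is an integer, $A$ displays the graph $\{\sigma\psi_c(q)>0\}$ on the kept vertices, with threshold $\sigma\beta+1/4$.

This graph is a subgraph of $G$, so $(*)$ applies to it. It contains all the surviving edges of the class, whose expected number is at least $\rho$ times the size of the class. This gives the required bound, and completes the induction on $j$.

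**Step 5: the new dictionary.** Each $q\in Q$ is isolated in $X_s$. Let $\delta_q$ be the indicator of agreeing with $q$ on a set of at most $d$ isolating coordinates. On $X_s$, this is the indicator of $\{q\}$. Put

$$\psi'_c=\psi_c-\sum_{q:\ c\to q}\psi_c(q)\,\delta_q.$$

This function is bounded and depends on boundedly many coordinates. It equals $\psi_c$ on $X_{s+1}$. At a point $q\in Q$ it is non-zero only if $q\to c$. So boundedly many of the $\psi'_c$ are non-zero at each point of $X_s$.

For a column $b$, consider the residual

$$r_b(q)=q_b-\sum_{c'\subseteq c(b)}\psi'_{c'}(q).$$

It is integer-valued, has absolute value at most a bounded $L_1$, and depends on boundedly many coordinates. It vanishes on $X_{s+1}$ by (2). By Lemma A.9, it agrees on $X_s$ with a sum of boundedly many functions $i\delta_q$, for distinct $q\in Q$ and integers $1\le|i|\le L_1$.

All the functions $\psi'_c$, together with all the functions $i\delta_q$ for $q\in Q$ and $1\le|i|\le L_1$, therefore form the required dictionary. □

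*Proof of Theorem 2.* The empty family is a 1-dictionary for $X_{d+1}=\emptyset$. Applying Lemma A.11 $d+1$ times gives an $L$-dictionary for $X$ with $L$ bounded. The set $X$ contains every row $A_a$. Take $u_a=(\phi_v(A_a))_v$, and let $w_b$ be the indicator vector of $c(b)$. Their $\ell_1$ norms are at most $L^2$ and $L$. □

**Lemma A.12.** *Let $S$ be a prior with $gS_{ab}=\langle u_a,w_b\rangle$, for integer vectors of $\ell_1$ norm at most $L$. Then $\mathrm{anc}(S)$ is bounded by a function of $L$.*

*Proof.* The *state* of label $a$ at coordinate $v$ is the pair $(u_a(v),w_a(v))\in\{-L,\dots,L\}^2$. It is non-zero for at most $2L$ coordinates. For each $v$ and each set $\Theta$ of one or two non-zero states, let $Z_{v,\Theta}$ be the set of labels whose state at $v$ lies in $\Theta$. Each label belongs to at most $r=2L(2L+1)^2$ of these sets. Their non-empty intersections and the full set form a taxonomy with at most $2^r$ ancestors per label.

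The concept $\pi(a,b)$ determines which $Z_{v,\Theta}$ contain both $a$ and $b$. It therefore determines the coordinates where both states are non-zero, and the unordered pair of states at each of them. By symmetry of $S$, these data determine

$$2gS_{ab}=\langle u_a,w_b\rangle+\langle u_b,w_a\rangle.\qquad\square$$

*Proof of Theorem 1(b).* Lemma A.3, applied with both signs, bounds $\Delta(gS)$. Now apply Theorem 2 and Lemma A.12. □

### A.5. The consequences

*Proof of Corollary 3.* Let $A=gS$. Lemma A.3 bounds the density of the $C_4$-free graphs displayed with sign $+1$. By Lemma A.5 it also bounds the length of ladders. It remains to treat sign $-1$.

A $C_4$-free graph with $|E|>r(|P|+|Q|)$, where $r\ge1$, has an induced subgraph of minimum degree greater than $r$. In that subgraph, take $r$ neighbors of one vertex, and for each of them take another neighbor. These pairs form an induced matching.

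If the graph is displayed with sign $-1$, Lemma A.6(iii) with $\eta=1/64$ gives

$$\tilde x_i^TA\tilde y_i<\tilde x_i^TA\tilde y_j\qquad(i\ne j,\ \ 1\le i,j\le r).$$

View these vectors as $m$-tuples of labels. For each $i<j$, some position in $\tilde x$ and some position in $\tilde y$ give labels with $A_{a_ib_i}<A_{a_ib_j}$. Color the pair $i<j$ by these positions and by the values $A_{a_ib_i}$, $A_{a_ib_j}$ and $A_{a_jb_i}$.

If $r$ is large, Ramsey's theorem gives a long homogeneous sequence, from which we drop the last index. If the last two values agree, the sequence is a reversal. Otherwise the rows $a_{2i}$ and columns $b_{2i+1}$ form a ladder. So $r$ is bounded in terms of $g,\ell,C$, and hence so is $\Delta(A)$. Apply Theorem 2 and Lemma A.12. □

*Proof of Proposition 4.* The matrix $S$ displays the incidence graph with sign $-1$. By Lemma A.3 and Theorem 1(a), $\mathrm{anc}(S)$ tends to infinity.

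A ladder of length four would give a four-cycle in $H$, so Lemma A.6(iii) applies with $\eta=\epsilon/2$. By Lemma A.1, it suffices to find in every set of items a subset, of size depending only on $m$, that contains a minimizer of $\tilde x^TH\tilde y$ for each $\tilde y$. The index is then a single list.

Start with any item $x_1$. While some query $y_j$ has a minimizer $x_j$ that is strictly better than all earlier choices, add $x_j$. For each $i<j$, some pair of positions gives $H_{a_ib_j}=1$ and $H_{a_jb_j}=0$.

If the process runs too long, Ramsey's theorem gives four indices, renamed $1<2<3<4$, that share the same positions. Then $a_1\ne a_2$ because $b_2$ separates them, and $b_3\ne b_4$ because $a_3$ separates them. These four labels form a four-cycle, a contradiction. □

Recall that $\gamma_2(A)$ is the least value of $\max_{a,b}\|u_a\|_2\|w_b\|_2$ over real factorizations $A_{ab}=\langle u_a,w_b\rangle$. It is a norm, and it is submultiplicative under entrywise products. It does not increase when rows or columns are repeated or deleted. By [23, Theorem 1.4], a $C_4$-free Boolean matrix of average degree $D$ has $\gamma_2=\Omega(\sqrt D)$.

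**Lemma A.13.** *Consider a family of matrices with entries in $\{0,\dots,g\}$. Each of the following conditions implies the next, with bounds depending only on $g$ and the previous bounds.*

*(i) The norm $\gamma_2$ is bounded.*

*(ii) For each $r$, the $C_4$-free $r$-combinations have bounded average degree.*

*(iii) The parameter $\Delta$ is bounded.*

*Proof.* A Boolean function on $\{0,\dots,g\}^r$ is a polynomial whose degree and coefficients are bounded in terms of $g$ and $r$. So under (i), the $r$-combinations have bounded $\gamma_2$, and [23] gives (ii).

Under (ii), Lemma A.5 bounds the length of ladders. Lemma A.6(iii) with $\eta=1/64$ then shows that every displayed graph is an $m^2$-combination, for a bounded $m$. This gives (iii). □

*Proof of Corollary 5.* A positive semidefinite prior is a Gram matrix of vectors of length at most one, so $\gamma_2(gS)\le g$. Apply Lemma A.13, Theorem 2 and Lemma A.12.

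If $S$ is hashable in the sense of [6], a positive multiple of $S$ is a limit of collision probability matrices of independently drawn hash functions. Each such matrix is the Gram matrix of the distributions of hash values. Hence $S$ is positive semidefinite. □

*Proof of Corollary 6.* A blocky matrix has $\gamma_2\le1$. So Lemma A.13 shows that 1 implies 2 and that 2 implies 3.

Under 3, Theorem 2 gives vectors of $\ell_1$ norm at most a bounded $L$. Write each as a sum of at most $L$ signed unit vectors. Expand $\langle u_a,w_b\rangle$ by the positions and signs of these summands. The result is a signed sum of at most $4L^2$ blocky matrices. □
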